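# Simple Algorithms for Contextual Bandits with Approximation Oracles: Costs and Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic i.i.d. contextual bandits when the policy class can be searched only through an oracle with a multiplicative approximation ratio $\alpha$. Earlier oracle-based algorithms with $\sqrt T$ regret assume exact optimization, and the best $\alpha$-regret we know of for an approximation oracle is of order $T^{2/3}$. We give a simple algorithm with $\alpha$-regret $O(\sqrt{KdT})$ and $O(\sqrt{KT/d})$ oracle calls. Here $K$ is the number of actions and $d$ is the logarithm of the number of policies the oracle can return. The result holds for both cost minimization and reward maximization. The algorithm is not told $\alpha$, and the constants do not depend on it. For costs, the bound improves automatically when the best policy has small cost. For rewards, we prove a lower bound that matches up to a factor $O(\sqrt{\ln K})$ whenever $1/\alpha$ is a fixed integer. The method carries an idea of Xu and Li (2021) from combinatorial semi-bandits to policy classes: a learner can afford to lose track of the optimum if it already holds a solution that beats the approximate benchmark.

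## 1 Introduction

The contextual bandit is a basic model of learning from partial feedback. In each of $T$ rounds, the learner sees a context, takes one of $K$ actions, and observes the cost or reward of that action alone. It competes with the best policy in a class $\Pi$ of maps from contexts to actions. In the agnostic i.i.d. version, the rounds are drawn from one unknown distribution, and nothing is assumed about how outcomes depend on contexts.

EXP4 (Auer et al., 2002) has regret $O(\sqrt{KT\ln|\Pi|})$, but it keeps a weight for every policy. Langford and Zhang (2007) replaced this enumeration by an oracle for cost-sensitive classification and obtained regret $O(T^{2/3}(K\ln|\Pi|)^{1/3})$. Dudík et al. (2011) recovered the $\sqrt T$ rate with polynomially many oracle calls. Agarwal et al. (2014) reduced the number of calls to $\tilde O(\sqrt{KT/\ln|\Pi|})$.

The last two algorithms require the oracle to find an optimal policy. This is NP-hard for many natural classes, including halfspaces (Guruswami and Raghavendra, 2009). Kakade et al. (2009) asked, for online linear optimization, what can be done when the offline problem has only an $\alpha$-approximation algorithm. Their measure is the *$\alpha$-regret*, whose benchmark is $\alpha$ times the optimal value. We ask the same question for contextual bandits:

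> Does every $\alpha$-approximation algorithm for cost-sensitive classification yield an efficient contextual bandit algorithm with $\sqrt T$ $\alpha$-regret?

Exploring uniformly and then calling the oracle once gives $\alpha$-regret of order $T^{2/3}$. We know of no better bound for a black-box approximation oracle. The $\sqrt T$ algorithms meet two obstacles.

- They use the oracle to certify that *every* promising policy is sufficiently explored. An approximation oracle gives no such certificate, so the optimal policy may go unexplored.
- They subtract an exploration bonus from the estimated costs. A multiplicative guarantee applies only to nonnegative costs. Adding a constant restores nonnegativity, but it also adds $\alpha-1$ times that constant to the oracle's error.

### 1.1 Our Contributions

We answer the question positively for costs (CB-COST, $\alpha\ge1$) and for rewards (CB-REWARD, $0<\alpha\le1$). The oracle may return policies from a finite class $\mathcal H\supseteq\Pi$, and $d\ge\max\{1,\ln|\mathcal H|\}$ is known. We write $\mathrm{OPT}$ for the expected one-round value of the best policy in $\Pi$. We assume $T\ge Kd$, since otherwise the $\alpha$-regret is trivially at most $\sqrt{KdT}$. All hidden constants are universal.

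Our main result is for costs, and uses an algorithm that we call Replay-and-Search (RAS).

**Theorem 1.1.** *For CB-COST, let $\Lambda=\min\{1,\alpha\,\mathrm{OPT}\}$. Without knowing $\alpha$, $\mathrm{OPT}$ or $T$, RAS has expected $\alpha$-regret*

$$
O\left(\sqrt{\Lambda\ln(e/\Lambda)\,KdT}+Kd\ln^2\frac{eT}{Kd}\right),
$$

*which is always $O(\sqrt{KdT})$. It makes $O(\sqrt{KT/d})$ oracle calls.*

Thus an approximation oracle gives the regret rate and the oracle complexity that Agarwal et al. (2014) obtain from an exact one. Their bound holds with high probability, whereas ours is in expectation.

The theorem also shows that a slight increase in the ratio makes the additive term polylogarithmic in $T$. Since $\Lambda\ln(e/\Lambda)\le1/T+\Lambda\ln T$, for every $\epsilon\in(0,1]$ the expected total cost is at most

$$
(1+\epsilon)\,\alpha\,\mathrm{OPT}\cdot T+O\big(Kd\ln^2(eT)/\epsilon\big).
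$$

For example, take two actions and halfspace policies on $\{0,1\}^r$. A standard polynomial-time oracle has $\alpha=r+2$ and $d=O(r^2)$ (Appendix B), and RAS then runs in polynomial time.

A change to the oracle's input handles rewards.

**Theorem 1.2.** *For CB-REWARD, the reward version of RAS has expected $\alpha$-regret $O(\sqrt{KdT})$ and makes $O(\sqrt{KT/d})$ oracle calls.*

The benchmark for $\alpha<1$ is weaker than the usual one, so a faster rate is conceivable. The next theorem rules this out when $1/\alpha$ is an integer.

**Theorem 1.3.** *Let $k\ge1$, $B\ge2$ and $M\ge1$ be integers. Put $\alpha=1/k$ and $K=kB$, and let $T\ge MK$. For every learner that accesses the policy classes only through the oracle, there is an instance of CB-REWARD with $\ln|\mathcal H|\le2M\ln K$ on which its expected $\alpha$-regret is at least $\frac{\alpha}{64}\sqrt{MKT}$. This holds for any number of oracle calls.*

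With $d=2M\ln K$, this lower bound is $\Omega(\alpha\sqrt{KdT/\ln K})$. We do not prove a corresponding lower bound for costs at a fixed $\alpha>1$.

### 1.2 Related Work

Kakade et al. (2009), Garber (2017) and Hazan et al. (2018) study online linear optimization with approximation oracles. They reach $\alpha$-regret of order $\sqrt T$ with full information and $T^{2/3}$ with bandit feedback. Chen et al. (2016) and Xu and Li (2021) reach $\tilde O(\sqrt T)$ for stochastic combinatorial semi-bandits. Applying these approaches to a policy class requires one coordinate for each context–action pair, so their guarantees depend polynomially on the number of contexts. Ours do not depend on that number.

Our starting point is the work of Xu and Li (2021). Their elimination algorithm retains its best solution. They show that when an arm of the optimum is wrongly deleted, the retained solution already beats $\alpha\,\mathrm{OPT}$ by enough to absorb all later estimation errors. Their algorithm for corrupted rewards also limits how fast sampling rates change between epochs, which lets them charge one epoch's errors to the previous epoch. We combine these two ideas.

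Agarwal et al. (2017) asked for contextual bandit bounds that improve when the optimal cost is small. Allen-Zhu et al. (2018) obtained one by enumerating the policies. The recent preprint arXiv:2612.44162 gives an oracle-efficient bound of this kind in the agnostic i.i.d. model, so we claim no priority for the case $\alpha=1$ of Theorem 1.1. Oracle-efficient algorithms for adversarial costs appear in Rakhlin and Sridharan (2016) and, with square-root regret, in Banihashem and Hajiaghayi (2026). To our knowledge, none of these works gives $\sqrt T$ $\alpha$-regret from a black-box multiplicative oracle.

Another line of work replaces classification by regression (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022). It requires an accurate model of the conditional mean outcome, which we do not assume.

## 2 Preliminary

Let $\mathcal X$ be a context space and $\mathcal D$ an unknown distribution on $\mathcal X\times[0,1]^K$. In round $t$:

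- the learner chooses a randomized policy $P_t(a\mid x)$ from the history;
- a fresh pair $(x_t,y_t)\sim\mathcal D$ is drawn, and the learner sees $x_t$;
- the learner takes $a_t\sim P_t(\cdot\mid x_t)$ and observes $y_t(a_t)$.

The policy $P_t$ need not belong to $\Pi$. The value of a randomized policy $p$ is $V(p)=\mathbb E_{\mathcal D}\sum_a p(a\mid x)y(a)$. Throughout, $\mathbb E_{\mathcal D}$ integrates over a fresh pair $(x,y)$ with everything else held fixed.

**Costs and Rewards.** In CB-COST, $\mathrm{OPT}=\min_{\pi\in\Pi}V(\pi)$ and the *excess* of $p$ is $\operatorname{ex}(p)=V(p)-\alpha\,\mathrm{OPT}$. In CB-REWARD, $\mathrm{OPT}=\max_{\pi\in\Pi}V(\pi)$ and $\operatorname{ex}(p)=\alpha\,\mathrm{OPT}-V(p)$. In either case, $\pi^*\in\Pi$ attains $\mathrm{OPT}$, and the expected $\alpha$-regret is $\mathbb E\sum_{t\le T}\operatorname{ex}(P_t)$. The excess is affine in $p$ and can be negative.

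**Approximation Oracle.** A query is a finite list of triples $(x_i,a_i,c_i)$ with $c_i\ge0$. It assigns each policy the score

$$
W(h)=\sum_i c_i\,\mathbb I[h(x_i)=a_i].
$$

The oracle returns a policy $h\in\mathcal H$, which the learner can evaluate at any context. It guarantees

$$
\mathbb E\,W(h)\le\alpha\min_{\pi\in\Pi}W(\pi)\quad\text{(costs)},
\qquad
\mathbb E\,W(h)\ge\alpha\max_{\pi\in\Pi}W(\pi)\quad\text{(rewards)}.
$$

The expectation is over the oracle's own coins, conditionally on the history. Subject to this guarantee, its answer may depend arbitrarily on the past.

**A Concave Function.** Let $f(z)=z\ln(e/z)$ for $0<z\le1$, with $f(0)=0$ and $f(z)=1$ for $z\ge1$. Then $f$ is nondecreasing, concave and subadditive. On $(0,1]$ it satisfies $f(z)\ge z$ and $f'(z)=\ln(1/z)$.

## 3 Algorithms

### 3.1 Algorithm for CB-COST

RAS runs in epochs of doubling length. Epoch $m$ begins with a randomized policy $p_m$, the *incumbent*, and has three phases of $n_m$ rounds each.

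- The *pilot* measures the incumbent's cost and sets the parameters.
- The *replay* collects data by following the incumbent.
- The *search* consists of $J_m$ blocks, each of which tries one answer of the oracle.

Two numbers are attached to each pair $(x,a)$. Its *neglect* $s_m(x,a)\in(0,1]$ is large when the incumbent rarely takes $a$ at $x$. Its *trust* $\psi_j(x,a)\in[0,1]$ is the fraction of its cost that the data stored before block $j$ account for. We fix $\kappa=1/256$.

---

**Algorithm 1: Replay-and-Search (RAS) for CB-COST**

**Input:** $K$ and $d$.

1. Let $n_1$ be the least power of two that is at least $Kd$. Let $p_1$ be uniform and $J_0=0$.
2. **For** epochs $m=1,2,\dots$, set $n_m=2^{m-1}n_1$, clear the stored rounds, and run Lines 3–12.
3. *(Pilot.)* Follow $p_m$ for $n_m$ rounds, with total cost $Y_m$. Set $\rho_m=(1+Y_m)/(4n_m)$.
4. Let $J_m$ be the least element of $\{1,2,4,\dots\}$ that is at least $\max\{\sqrt{Kn_mf(\rho_m)/d},\ J_{m-1}/2\}$. Set $\lambda_m=n_m/J_m$.
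5. Define $s_m(x,a)=1/(1+J_m\,p_m(a\mid x))$ and $\psi_1=1-s_m$.
6. *(Replay.)* Follow $p_m$ for $n_m$ more rounds. Store each with weight $w_t=s_m(x_t,a_t)/\lambda_m$.
7. *(Search.)* **For** blocks $j=1,\dots,J_m$, run Lines 8–11.
8. Query the oracle with the triples $\big(x_t,\ a_t,\ (1+\kappa s_m(x_t,a_t))\,w_t\,y_t(a_t)\big)$ of the stored rounds. Let $h_j$ be its answer.
9. Define $q_j=\max\{\psi_j,\rho_m\}$ and $\psi_{j+1}=\psi_j+\Delta_j$, where
$$\Delta_j(x,a)=\mathbb I[h_j(x)=a]\cdot\min\{1-\psi_j(x,a),\ q_j(x,a)\,s_m(x,a)^2/64\}.$$
10. Let $Q_j$ take $h_j(x)$ with probability $q_j(x,h_j(x))$, and otherwise draw from $p_m(\cdot\mid x)$.
11. Follow $Q_j$ for $\lambda_m$ rounds. Store each with weight $w_t=\Delta_j(x_t,a_t)/(\lambda_m Q_j(a_t\mid x_t))$.
12. After the last block, set $p_{m+1}=\frac14p_m+\frac{3}{4J_m}\sum_{j=1}^{J_m}Q_j$.

---

The functions of $(x,a)$ are never tabulated. When a context arrives, we run the recursions at that context alone. This takes one policy evaluation and $O(K)$ arithmetic operations for each oracle call made so far.

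The algorithm relies on four devices.

First, the replay data understate the cost of each pair by the factor $1-s_m$. This draws the oracle toward neglected pairs without any negative weight. The weights are those of implicit exploration (Kocák et al., 2014; Neu, 2015). Whenever the oracle uses a pair, new data raise its trust. Old weights are never revised, so the estimates can be analyzed with martingales. Building an exploration policy from successive oracle answers follows Agarwal et al. (2014). Counting what past policies would have done at the current context also appears in Xu and Zeevi (2020).

Second, Line 8 inflates each cost by $1+\kappa s_m$, much like the variance penalties of offline policy learning (Wang et al., 2024). This stops the oracle from exploiting noise on neglected pairs. However, it also penalizes $\pi^*$, and the oracle can multiply that penalty by $\alpha$.

Third, we pay for this penalty with the ideas of Xu and Li (2021). Line 12 retains a quarter of the incumbent, and Line 4 lets $J_m$ fall by at most half. Neglect therefore grows by at most a factor of eight per epoch. Now consider a pair used by $\pi^*$. If the search uses it often, its neglect drops sharply. Otherwise it stays discounted in every query, so the oracle competes with a discounted score for $\pi^*$. The resulting gain over $\alpha\,\mathrm{OPT}$ passes to the next incumbent, and replaying that incumbent pays the next penalty.

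Fourth, Line 10 follows the oracle only as far as its action is trusted, apart from a small floor $\rho_m$. Each pair can cause only a limited amount of falling back to the incumbent, which gives the small-cost bound. Withholding probability from rarely played actions goes back to Allenberg et al. (2006) and is also used by Allen-Zhu et al. (2018).

### 3.2 Algorithm for CB-REWARD

For rewards, discounting would make neglected pairs less attractive. An explicit bonus is now allowed, because it is nonnegative. We make two changes to Algorithm 1. In Line 3, we set $Y_m=n_m$ whatever is observed. In Line 8, the query consists of:

- the *data triples* $\big(x_t,\ a_t,\ (1-\kappa s_m(x_t,a_t))\,w_t\,y_t(a_t)\big)$, for all stored rounds $t$;
- the *bonus triples* $\big(x_t,\ a,\ 2(1-\psi_j(x_t,a))/\lambda_m\big)$, for the latest $\lambda_m$ rounds $t$ and all $a\in[K]$.

The function $\psi_j$ is fixed before those latest $\lambda_m$ rounds begin. Their contexts are therefore independent of it.

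## 4 Analysis

### 4.1 Proof of Theorem 1.1

We let the algorithm run forever and count the first $T$ rounds. Let $\mathbb E_m$ denote expectation conditional on the history up to the end of the pilot of epoch $m$. This fixes $p_m,\rho_m,J_m,\lambda_m$ and $s_m$. Note that $0<\rho_m\le1/2$. Proofs omitted here are in Appendix A.

The first three lemmas are deterministic.

**Lemma 4.1 (number of blocks).** *The integer $J_m$ divides $n_m$, and*

$$
J_m\le\max\Big\{1,\ 2\sqrt{Kn_mf(\rho_m)/d},\ J_{m-1}/2\Big\}\le2\sqrt{Kn_m/d}.
$$

**Lemma 4.2 (total missing trust).** *In epoch $m$, at every pair $(x,a)$,*

$$
\sum_{j:\,h_j(x)=a}(q_j-\psi_j)\le256\rho_m,
\qquad
\sum_{j:\,h_j(x)=a}(1-\psi_j)\le513\ln(e/\rho_m).
$$

**Lemma 4.3 (neglect in the next epoch).** *At every pair $(x,a)$,*

$$
\frac{s_{m+1}}{32}\le\frac{s_m}{128}+\frac34\left(\frac1{J_m}\sum_{j=1}^{J_m}(1-\psi_j)-\kappa s_m\right).
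$$

Next we relate the queries to the true costs. Let $W_j$ be the score function of the $j$-th query in epoch $m$, and define

$$
\begin{aligned}
V_j(h)&=\mathbb E_{\mathcal D}\big[\psi_j(x,h(x))\,y(h(x))\big],\\
U_m&=\mathbb E_{\mathcal D}\big[s_m(x,\pi^*(x))\,y(\pi^*(x))\big],\\
G_j&=\mathbb E_{\mathcal D}\big[(1-\psi_j(x,\pi^*(x)))\,y(\pi^*(x))\big].
\end{aligned}
$$

Here $U_m\ge0$ measures how much the incumbent neglects $\pi^*$, and $G_j\ge0$ is the discount that $\pi^*$ receives in query $j$.

**Lemma 4.4 (accuracy of the scores).** *For every block $j$ of epoch $m$,*

$$
\mathbb E_m\max_{h\in\mathcal H}\big(V_j(h)-W_j(h)\big)\le\frac{512d}{\lambda_m},
\qquad
\mathbb E_mW_j(\pi^*)\le\mathrm{OPT}-\mathbb E_mG_j+\kappa U_m.
$$

Put $\mu_m=V(p_m)$ and $c_0=2100$. The error of epoch $m$ is

$$
\xi_m=c_0\left(\frac{dJ_m}{n_m}+\frac{K(\rho_m+\mu_m)\ln(e/\rho_m)}{J_m}\right).
$$

**Lemma 4.5 (excess of the search policies).** *There are random variables $\delta_j\ge0$ with $\frac1{J_m}\sum_j\delta_j\le\xi_m$ such that, for every block $j$,*

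$$
\mathbb E_m\operatorname{ex}(Q_j)\le\alpha\big(\kappa U_m-\mathbb E_mG_j\big)+\mathbb E_m\delta_j.
$$

We have no useful bound on $U_m$ alone. We control it together with the incumbent's excess, through the potential

$$
\Phi_m=\operatorname{ex}(p_m)+\frac{\alpha}{32}U_m.
$$

A small potential means that the incumbent beats $\alpha\,\mathrm{OPT}$ by an amount proportional to its neglect of $\pi^*$, up to a small error. The next lemma plays the role of Xu and Li's lemma on the retained solution after a wrong deletion.

**Lemma 4.6 (contraction of the potential).** *For every epoch, $\mathbb E_m\Phi_{m+1}\le\frac14\Phi_m+\frac34\xi_m$.*

*Proof.* Let $\bar G=\frac1{J_m}\sum_jG_j$. Since the excess is affine, Line 12 and Lemma 4.5 give

$$
\mathbb E_m\operatorname{ex}(p_{m+1})\le\frac14\operatorname{ex}(p_m)+\frac{3\alpha}4\big(\kappa U_m-\mathbb E_m\bar G\big)+\frac34\xi_m.
$$

Apply Lemma 4.3 at $(x,\pi^*(x))$, multiply by $\alpha\,y(\pi^*(x))\ge0$, and integrate. This gives

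$$
\frac{\alpha}{32}\mathbb E_mU_{m+1}\le\frac{\alpha}{128}U_m+\frac{3\alpha}4\big(\mathbb E_m\bar G-\kappa U_m\big).
$$

When we add the two inequalities, the terms in parentheses cancel. ∎

The recursion does not involve $\alpha$. To solve it, define

$$
\sigma_m=\frac{Kd}{n_m}\in(0,1],\qquad\varepsilon_m=\sqrt{\sigma_mf(\Lambda)}+f(\sigma_m).
$$

**Proposition 4.7.** *There is a universal constant $A$ such that $\mathbb E\,\Phi_m\le A\varepsilon_m$ and $\mathbb E\,\xi_m\le A\varepsilon_m$ for all $m$.*

*Proof of Theorem 1.1.* The boundaries of epochs and phases are deterministic. Consider an epoch $m$ that starts by round $T$.

**Case 1: the horizon ends before the search starts.** Every counted round follows $p_m$, and $\operatorname{ex}(p_m)\le\Phi_m$. By Proposition 4.7, the epoch contributes at most $2n_mA\varepsilon_m$.

**Case 2: the search starts within the horizon.** All $2n_m$ rounds of the pilot and replay are counted. Block $j$ has $\tau_j\le\lambda_m$ counted rounds, and $\tau_j$ is fixed under $\mathbb E_m$. We apply Lemma 4.5 and use $G_j,U_m,\delta_j\ge0$. The conditional contribution is at most

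$$
2n_m\operatorname{ex}(p_m)+n_m\alpha\kappa U_m+n_m\xi_m\le2n_m\Phi_m+n_m\xi_m.
$$

Its expectation is at most $3n_mA\varepsilon_m$.

Every epoch that starts has $n_m\le2T$, so there are $O(\ln\frac{eT}{Kd})$ such epochs. The expected $\alpha$-regret is therefore at most

$$
3A\sum_m\left(\sqrt{f(\Lambda)Kd\,n_m}+Kd\ln\frac{en_m}{Kd}\right)
=O\left(\sqrt{f(\Lambda)KdT}+Kd\ln^2\frac{eT}{Kd}\right).
$$

This is $O(\sqrt{KdT})$, because $f\le1$ and $\ln^2(ez)=O(\sqrt z)$ for $z\ge1$.

Finally, Lemma 4.1 bounds the number of oracle calls by $\sum_m2\sqrt{Kn_m/d}=O(\sqrt{KT/d})$. ∎

### 4.2 Proof of Theorem 1.2

Lemmas 4.1–4.3 hold for any sequence of oracle answers, so they remain valid. Keep the definition of $V_j$, and now set $\mu_m=\Lambda=1$ and

$$
U_m=\mathbb E_{\mathcal D}\,s_m(x,\pi^*(x)),\qquad
D_j(h)=\mathbb E_{\mathcal D}\big[1-\psi_j(x,h(x))\big],\qquad
G_j=D_j(\pi^*).
$$

Define $\xi_m$, $\Phi_m$ and $\varepsilon_m$ by the same formulas as before. The following lemma replaces Lemma 4.4.

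**Lemma 4.8 (accuracy of the reward scores).** *For every block $j$ of epoch $m$,*

$$
\mathbb E_m\max_{h\in\mathcal H}\big(W_j(h)-V_j(h)-4D_j(h)\big)\le\frac{514d}{\lambda_m},
\qquad
\mathbb E_mW_j(\pi^*)\ge\mathrm{OPT}+\mathbb E_mG_j-\kappa U_m.
$$

*Proof of Theorem 1.2.* Rewards are nonnegative and $q_j\ge\psi_j$, so $V(Q_j)\ge V_j(h_j)$. Put $\delta_j=514d/\lambda_m+4D_j(h_j)$. Lemma 4.8 and the oracle's guarantee give

$$
\mathbb E_mV(Q_j)\ge\mathbb E_mW_j(h_j)-\mathbb E_m\delta_j
\ge\alpha\big(\mathrm{OPT}+\mathbb E_mG_j-\kappa U_m\big)-\mathbb E_m\delta_j.
$$

Summing Lemma 4.2 over the $K$ actions gives $\sum_jD_j(h_j)\le513K\ln(e/\rho_m)$. Hence $\frac1{J_m}\sum_j\delta_j\le\xi_m$, and Lemma 4.5 holds for rewards.

Lemma 4.6 follows as before, with the multiplier $\alpha$ in place of $\alpha\,y(\pi^*(x))$. Appendix A.6 proves Proposition 4.7 for both problems. The proof of Theorem 1.1 then applies with $\Lambda=1$. ∎

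### 4.3 Proof of Theorem 1.3

We start from the usual instance made of $M$ separate bandits (Auer et al., 2002; Agarwal et al., 2012). We add a hidden label that the policies in $\Pi$ know and the oracle never reveals.

**The instance.** A context $x=(i,u)$ is uniform on $[M]\times[N]$, where $N$ is chosen below. An action is a pair $(b,c)\in[B]\times[k]$. Draw functions $g^*:[M]\to[B]$ and $c^*:[M]\times[N]\to[k]$ independently and uniformly. Put $\gamma=\frac18\sqrt{MK/T}\le\frac18$. The reward of $(b,c)$ at $x$ is Bernoulli with mean

$$
\mathbb I[c=c^*(x)]\left(\tfrac12+\gamma\,\mathbb I[b=g^*(i)]\right).
$$

Let $\Pi$ consist of the policies $x\mapsto(g(i),c^*(x))$ for all $g:[M]\to[B]$. Then $\mathrm{OPT}=\frac12+\gamma$. Let $\mathcal H_0$ consist of the policies $x\mapsto(g(i),c)$ with $c$ constant, and put $\mathcal H=\Pi\cup\mathcal H_0$. We have $|\mathcal H|\le(k+1)B^M\le K^{2M}$.

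The oracle maximizes the score over $\mathcal H_0$, with a fixed rule for ties. Since query weights are nonnegative,

$$
W(g,c^*)\le\sum_{c\in[k]}W(g,c)\le k\max_{h\in\mathcal H_0}W(h).
$$

So the oracle has ratio $\alpha=1/k$. It depends on neither $g^*$ nor $c^*$, and calling it reveals nothing about them.

**An idealized process.** Suppose that $c^*(x_t)$ is redrawn uniformly in every round. This process can be coupled to agree with the real one until a context repeats. Their expected total rewards therefore differ by at most $T^3/N$. In the idealized process, the observed reward is Bernoulli with mean $\alpha(\frac12+\gamma\,\mathbb I[b_t=g^*(i_t)])$. Its $\alpha$-regret is $\alpha\gamma\sum_t\Pr[b_t\ne g^*(i_t)]$.

**Probability of a correct choice.** Fix $i$ and the values of $g^*$ away from $i$. Let $\mathbb P_b$ be the law of the idealized process when $g^*(i)=b$. Let $\mathbb P_0$ be its law when every action at $i$ has mean $\alpha/2$. Let $\nu_b$ be the expected number of rounds with $i_t=i$ and $b_t=b$ under $\mathbb P_0$, so that $\sum_b\nu_b=T/M$.

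The chain rule and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ give $\mathrm{KL}(\mathbb P_0\Vert\mathbb P_b)\le8\alpha\gamma^2\nu_b$. The context of round $t$ is independent of the past, so Pinsker's inequality gives

$$
\mathbb P_b[b_t=b\mid i_t=i]\le\mathbb P_0[b_t=b\mid i_t=i]+\sqrt{4\alpha\gamma^2\nu_b}.
$$

Average over $b$ using Jensen's inequality, and then over $i$ and the rest of $g^*$. Since $B=\alpha K$,

$$
\Pr[b_t=g^*(i_t)]\le\frac1B+\sqrt{\frac{4\alpha\gamma^2T}{MB}}=\frac1B+\frac14\le\frac34.
$$

The idealized $\alpha$-regret is thus at least $\alpha\gamma T/4=\frac{\alpha}{32}\sqrt{MKT}$. For large $N$, the real $\alpha$-regret averaged over $(g^*,c^*)$ is at least half of this. Some fixed pair $(g^*,c^*)$ attains the bound. ∎

## 5 Conclusion

An approximation algorithm for cost-sensitive classification can be turned into a contextual bandit algorithm with the same ratio. The resulting $\alpha$-regret is $O(\sqrt{KdT})$, with $O(\sqrt{KT/d})$ oracle calls, and for costs it adapts to a small optimum. The learner does not have to certify that the optimal policy is explored. It is enough that the incumbent's advantage over the benchmark covers its neglect of that policy.

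Our constants are large, and we have not evaluated RAS experimentally. It remains open whether the factor $\ln(e/\Lambda)$ is needed, and whether a cost oracle with a fixed ratio $\alpha>1$ allows an efficient learner to improve on $\sqrt T$.

## References

- A. Agarwal, M. Dudík, S. Kale, J. Langford, and R. Schapire. Contextual bandit learning with predictable rewards. *AISTATS*, 2012.
- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, and R. Schapire. Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*, 2014.
- A. Agarwal, A. Krishnamurthy, J. Langford, H. Luo, and R. Schapire. Open problem: First-order regret bounds for contextual bandits. *COLT*, 2017.
- Z. Allen-Zhu, S. Bubeck, and Y. Li. Make the minority great again: First-order regret bound for contextual bandits. *ICML*, 2018.
- C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. *ALT*, 2006.
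- E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- K. Banihashem and M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109, 2026.
- R. Bar-Yehuda and S. Even. A local-ratio theorem for approximating the weighted vertex cover problem. *Annals of Discrete Mathematics*, 1985.
- W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu. Combinatorial multi-armed bandit with general reward functions. *NeurIPS*, 2016.
- M. Dudík, D. Hsu, S. Kale, N. Karampatziakis, J. Langford, L. Reyzin, and T. Zhang. Efficient optimal learning for contextual bandits. *UAI*, 2011.
- D. Foster and A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
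- D. Garber. Efficient online linear optimization with approximation algorithms. *NeurIPS*, 2017.
- V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 2009.
- E. Hazan, W. Hu, Y. Li, and Z. Li. Online improper learning with an approximation oracle. *NeurIPS*, 2018.
- S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. *SIAM Journal on Computing*, 2009.
- T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. *NeurIPS*, 2014.
- J. Langford and T. Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. *NeurIPS*, 2007.
- G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.
- *Oracle-efficient first-order regret bounds for general agnostic contextual bandits.* Preprint, arXiv:2612.44162.
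- A. Rakhlin and K. Sridharan. BISTRO: An efficient relaxation-based method for contextual bandits. *ICML*, 2016.
- D. Simchi-Levi and Y. Xu. Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Mathematics of Operations Research*, 2022.
- L. Wang, A. Krishnamurthy, and A. Slivkins. Oracle-efficient pessimism: Offline policy optimization in contextual bandits. *AISTATS*, 2024.
- H. Xu and J. Li. Simple combinatorial algorithms for combinatorial bandits: Corruptions and approximations. *UAI*, 2021. arXiv:2106.06712.
- Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: A new optimism principle for contextual bandits. Preprint, 2020.

# Supplementary Materials

## A Missing Proofs for Section 4

Within a fixed epoch, we drop the index $m$ from $n,J,\lambda,\rho,s$ and $p$.

### A.1 Proof of Lemma 4.1

Since $n\ge Kd$ and $d\ge1$, we have $1\le\sqrt{Kn/d}\le n$. By induction and $f\le1$, both entries of the maximum in Line 4 are at most $n$. As $n$ is a power of two, $J\le n$ and $J$ divides $n$.

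Rounding a number $z$ up to an element of $\{1,2,4,\dots\}$ gives at most $\max\{1,2z\}$. Rounding $J_{m-1}/2$ gives exactly $\max\{1,J_{m-1}/2\}$. This proves the first inequality. The second follows by induction. ∎

### A.2 Proof of Lemma 4.2

Fix $(x,a)$, and call block $j$ a *visit* if $h_j(x)=a$. The trust is nondecreasing and lies in $[1-s,1]$.

**Visits with $\psi_j<\rho$.** Here $\psi_j<1/2$, so $s>1/2$ and $\Delta_j=\rho s^2/64\ge\rho/256$. There are therefore at most 256 such visits. They are the only visits with $q_j\ne\psi_j$, and each has $q_j-\psi_j\le\rho$. This proves the first bound. These visits add at most 256 to the second sum.

**Visits with $\rho\le\psi_j<1$.** Each either raises the trust to one or multiplies it by $1+s^2/64\ge e^{s^2/128}$. The first starts from trust at least $\psi^\circ=\max\{\rho,1-s\}$. There are thus at most $1+128s^{-2}\ln(1/\psi^\circ)$ of them. Each adds at most $s$ to the second sum, for a total of at most

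$$
1+\frac{128}{s}\ln\frac1{\psi^\circ}.
$$

If $s\le1/2$, then $\ln(1/\psi^\circ)\le-\ln(1-s)\le2s$. If $s>1/2$, then $s^{-1}\ln(1/\psi^\circ)\le2\ln(1/\rho)$. In both cases the total is at most $1+256\ln(e/\rho)$.

Visits with $\psi_j=1$ add nothing. The second sum is therefore at most $257+256\ln(e/\rho)\le513\ln(e/\rho)$. ∎

### A.3 Proof of Lemma 4.3

Fix $(x,a)$. We have $J_{m+1}\ge J/2$, and $Q_j(a\mid x)\ge q_j$ at every visit. Line 12 gives

$$
J_{m+1}\,p_{m+1}(a\mid x)\ge\frac18J\,p(a\mid x)+\frac38\sum_{j:\,h_j(x)=a}q_j.\tag{1}
$$

**Case 1: $\psi_{J+1}\ge1-s/2$.** The trust rose by at least $s/2$, and a visit raises it by at most $q_js^2/64$. The sum in (1) is thus at least $32/s$, so $s_{m+1}\le s/12$. Consequently,

$$
\frac{s_{m+1}}{32}+\frac34\kappa s\le\left(\frac1{384}+\frac3{1024}\right)s\le\frac{s}{128}.
$$

The claim follows because $1-\psi_j\ge0$.

**Case 2: $\psi_{J+1}<1-s/2$.** Now $1-\psi_j>s/2$ for every $j$. The first term on the right of (1) gives $s_{m+1}\le8s$. Consequently,

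$$
\frac{s_{m+1}}{32}+\frac34\kappa s\le\left(\frac14+\frac3{1024}\right)s\le\frac38s\le\frac3{4J}\sum_{j=1}^J(1-\psi_j).
$$

This again implies the claim. ∎

### A.4 Proof of Lemma 4.4

Let $I_j$ be the set of rounds stored before block $j$. It is fixed under $\mathbb E_m$. For $t\in I_j$, the stored weight is the value at $(x_t,a_t)$ of a function $w_t(x,a)$ chosen before round $t$. This function is $s/\lambda$ during the replay. During block $i$ it is $\Delta_i/(\lambda Q_i)$, taken to be zero where $\Delta_i=0$. We claim that

$$
0\le w_t(x,a)\le\frac{s(x,a)}{\lambda},
\qquad
\sum_{t\in I_j}P_t(a\mid x)\,w_t(x,a)=\psi_j(x,a).\tag{2}
$$

For the inequality, note that wherever $\Delta_i>0$ we have $Q_i\ge q_i$ and $\Delta_i\le q_is$. For the identity, the replay contributes $nps/\lambda=Jps=1-s$, and each block $i<j$ contributes $\Delta_i$.

Fix $h\in\mathcal H$, and define

$$
Z_t=w_t(x_t,a_t)\,y_t(a_t)\,\mathbb I[h(x_t)=a_t],
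\qquad S_t=s(x_t,a_t),
\qquad \eta=\frac{\kappa\lambda}{2}=\frac{\lambda}{512}.
$$

Let $\bar Z_t$ be the conditional mean of $Z_t$ given everything before $(x_t,y_t)$ is drawn, including the oracle's answers. By (2) and Line 8,

$$
\sum_{t\in I_j}\bar Z_t=V_j(h),\qquad
W_j(h)=\sum_{t\in I_j}(1+\kappa S_t)Z_t,\qquad
\eta Z_t\le\frac{\kappa S_t}{2}.
$$

The number $v=\eta(1+\kappa S_t)Z_t$ lies in $[0,\kappa S_t]$. Hence

$$
e^{-v}\le1-\frac{v}{1+v}\le1-\frac{v}{1+\kappa S_t}=1-\eta Z_t.
$$

So the conditional mean of $e^{-v}$ is at most $e^{-\eta\bar Z_t}$. Successive conditioning over $t\in I_j$ yields

$$
\mathbb E_m\exp\big(\eta(V_j(h)-W_j(h))\big)\le1.
$$

Summing over $h\in\mathcal H$ and applying Jensen's inequality gives

$$
\mathbb E_m\max_h\big(V_j(h)-W_j(h)\big)\le\frac{\ln|\mathcal H|}{\eta}\le\frac{512d}{\lambda}.
$$

For the second claim, (2) gives $\mathbb E_mW_j(\pi^*)=\mathbb E_m\mathbb E_{\mathcal D}[(1+\kappa s)\psi_jy]$, with all functions evaluated at the action $\pi^*(x)$. It remains to use $(1+\kappa s)\psi_j\le1-(1-\psi_j)+\kappa s$. ∎

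### A.5 Proof of Lemma 4.5

Lemma 4.4 and the oracle's guarantee give

$$
\mathbb E_mV_j(h_j)\le\alpha\,\mathbb E_mW_j(\pi^*)+\frac{512d}{\lambda}
\le\alpha\big(\mathrm{OPT}-\mathbb E_mG_j+\kappa U_m\big)+\frac{512d}{\lambda}.
$$

Evaluate $q_j$ and $\psi_j$ at $(x,h_j(x))$. Since $q_j\ge\psi_j$ and costs lie in $[0,1]$, Line 10 gives $V(Q_j)\le V_j(h_j)+\beta_j$, where

$$
\beta_j=\mathbb E_{\mathcal D}\Big[(q_j-\psi_j)+(1-\psi_j)\sum_ap(a\mid x)\,y(a)\Big]\ge0.
$$

The stated inequality therefore holds with $\delta_j=512d/\lambda+\beta_j$.

To sum the $\beta_j$, fix $(x,y)$ and group the blocks by the action $h_j(x)$. The factor $\sum_ap(a\mid x)y(a)$ does not depend on $j$ and has mean $\mu_m$. Applying Lemma 4.2 to each of the $K$ groups gives

$$
\sum_j\beta_j\le256K\rho+513K\mu_m\ln(e/\rho).
$$

Since $d/\lambda=dJ/n$, we conclude that $\frac1J\sum_j\delta_j\le\xi_m$. ∎

### A.6 Proof of Proposition 4.7

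This proof covers both costs and rewards.

**The pilot.** Given the history before epoch $m$, the variable $Y_m$ is a sum of $n$ independent $[0,1]$ variables of mean $\mu_m$. For rewards these variables all equal one. In this paragraph, expectations are conditional on that history.

Convexity gives $u^z\le1-(1-u)z$ for $u\in(0,1]$ and $z\in[0,1]$. Hence $\mathbb E\,u^{Y_m}\le e^{-n\mu_m(1-u)}$. If $\mu_m>0$, it follows that

$$
\mathbb E\frac1{(1+Y_m)^2}\le\mathbb E\frac2{(1+Y_m)(2+Y_m)}
=2\int_0^1(1-u)\,\mathbb E\,u^{Y_m}\,du\le\frac{2}{(n\mu_m)^2}.
$$

Thus $\mathbb E(\mu_m/\rho)^2\le32$, which also holds when $\mu_m=0$. In particular,

$$
\mathbb E(1+\mu_m/\rho)^2\le66<9^2.\tag{3}
$$

**Two recursions.** From now on, expectations are unconditional. Put $z_m=\mathbb E[dJ_m/n_m]$, with $z_0=0$, and $v_m=\sqrt{\sigma_m\,\mathbb Ef(\rho_m)}$. Lemma 4.1 and Jensen's inequality give

$$
z_m\le\sigma_m+2v_m+z_{m-1}/4.\tag{4}
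$$

Line 4 ensures $K/J_m\le\sqrt{\sigma_m/f(\rho_m)}$. Therefore

$$
\frac{K(\rho_m+\mu_m)\ln(e/\rho_m)}{J_m}\le\sqrt{\sigma_mf(\rho_m)}\left(1+\frac{\mu_m}{\rho_m}\right).
$$

By (3) and the Cauchy–Schwarz inequality,

$$
\mathbb E\,\xi_m\le c_0(z_m+9v_m).\tag{5}
$$

**The induction.** Let $A=(84c_0)^2$. We use $\sigma_m\le f(\sigma_m)\le\varepsilon_m\le2\varepsilon_{m+1}$, where the last step follows from subadditivity of $f$. We prove by induction that

$$
\mathbb E\,\Phi_m\le A\varepsilon_m
\qquad\text{and}\qquad
z_{m-1}\le20\sqrt A\,\varepsilon_m.\tag{6}
$$

For costs, $U_1\le\mathrm{OPT}$ gives $\Phi_1\le V(p_1)\le1$. For rewards, $\Phi_1\le2$. Since $\varepsilon_1\ge\sigma_1>1/2$ and $z_0=0$, claim (6) holds for $m=1$.

Assume (6) for $m$. For costs, $\mu_m\le1$ and $\mu_m\le\alpha\,\mathrm{OPT}+\Phi_m$. For rewards, $\mu_m=\Lambda$. In both cases $\mathbb E\mu_m\le\Lambda+A\varepsilon_m$, and so $\mathbb E\rho_m\le\Lambda+\sigma_m+A\varepsilon_m$. Jensen's inequality, subadditivity and the tangent to $f$ at $\sigma_m$ give

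$$
\mathbb Ef(\rho_m)\le f(\Lambda)+f(\sigma_m)+A\varepsilon_m\ln(1/\sigma_m).
$$

Multiply by $\sigma_m$. We have $\sigma_mf(\Lambda)+\sigma_mf(\sigma_m)\le\varepsilon_m^2$ and $\sigma_m\ln(1/\sigma_m)\le\varepsilon_m$. Hence $v_m^2\le(1+A)\varepsilon_m^2$, and $v_m\le2\sqrt A\,\varepsilon_m$. Now (4) and (5) give

$$
z_m\le10\sqrt A\,\varepsilon_m\le20\sqrt A\,\varepsilon_{m+1},
\qquad
\mathbb E\,\xi_m\le28c_0\sqrt A\,\varepsilon_m=\frac A3\varepsilon_m.
$$

Lemma 4.6 then yields $\mathbb E\,\Phi_{m+1}\le\frac A4\varepsilon_m+\frac A4\varepsilon_m\le A\varepsilon_{m+1}$. This proves (6) for $m+1$, and the bound on $\mathbb E\,\xi_m$ was obtained along the way. ∎

### A.7 Proof of Lemma 4.8

Write $W_j=W_j'+W_j''$, where $W_j'$ comes from the data triples and $W_j''$ from the bonus triples. Both statements in (2) still hold, and we use $Z_t$, $S_t$ and $\eta$ from Appendix A.4.

**Data triples.** Fix $h$. The number $v=\eta(1-\kappa S_t)Z_t$ lies in $[0,\kappa S_t]$, so

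$$
e^v\le1+\frac v{1-v}\le1+\frac v{1-\kappa S_t}=1+\eta Z_t.
$$

Successive conditioning gives $\mathbb E_m\exp\big(\eta(W_j'(h)-V_j(h))\big)\le1$. As in Appendix A.4,

$$
\mathbb E_m\max_h\big(W_j'(h)-V_j(h)\big)\le512d/\lambda.
$$

**Bonus triples.** Condition on the history just before the $\lambda$ rounds used for the bonus. This fixes $\psi_j$. Then $\frac\lambda2W_j''(h)$ is a sum of $\lambda$ independent $[0,1]$ variables of mean $D_j(h)$. Since $e^u\le1+2u$ on $[0,1]$,

$$
\mathbb E_m\exp\Big(\frac\lambda2\big(W_j''(h)-4D_j(h)\big)\Big)\le1.
$$

Hence $\mathbb E_m\max_h\big(W_j''(h)-4D_j(h)\big)\le2d/\lambda$. Adding the bounds for the two kinds of triples proves the first claim.

**The optimal policy.** Pointwise, $(1-\kappa s)\psi_jy\ge y-(1-\psi_j)-\kappa s$. Together with (2), this gives

$$
\mathbb E_mW_j'(\pi^*)\ge\mathrm{OPT}-\mathbb E_mG_j-\kappa U_m.
$$

Adding $\mathbb E_mW_j''(\pi^*)=2\,\mathbb E_mG_j$ proves the second claim. ∎

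## B An Oracle for Halfspaces

This standard oracle combines the local-ratio method (Bar-Yehuda and Even, 1985) with Helly's theorem; see also Amaldi and Kann (1998).

Let $K=2$, and let $\Pi=\mathcal H$ be the halfspaces on $\{0,1\}^r$. There are $2^{O(r^2)}$ of them. Treat a triple $(x,a,c)$ as the constraint $h(x)\ne a$, with weight $c$. This is a linear inequality in the $r+1$ parameters of $h$.

While the constraints of positive weight are infeasible, find a minimal infeasible subset by linear programming. By Helly's theorem it has at most $r+2$ members. Subtract its smallest weight from the weight of each member. Every step brings at least one weight to zero, so the procedure takes polynomial time. At the end, return a halfspace that satisfies all remaining constraints of positive weight.

Let $\omega$ be the sum, over the steps, of the smallest weights. Every halfspace violates a constraint in each chosen subset, so its original score is at least $\omega$. The returned halfspace violates only constraints whose weight was entirely removed, so its score is at most $(r+2)\omega$. The oracle therefore has ratio $\alpha=r+2$.
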